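# Near-Optimal Dynamic Algorithms for Unbounded Knapsack and Integer Programs with Few Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the unbounded knapsack problem when items are inserted and deleted online. Previous bounds for maintaining a $(1+\varepsilon)$-approximation rest on $(\min,+)$-convolution and have exponent 2 in $1/\varepsilon$, or 1.834 with the latest convolution algorithms. We give a simple deterministic algorithm with $\tilde O(1/\varepsilon)$ amortized update time.

The same method supports column updates and exact queries for bounded integer programs $\min\{c\cdot x: Ax=b,\ x\in\mathbb Z^n_{\ge0}\}$ with a constant number $m$ of rows and entries of absolute value at most $\Delta$. The amortized time is $\tilde O(\Delta^m)$. Both exponents are optimal under the Strong Exponential Time Hypothesis, and both bounds can be made worst-case with an arbitrarily small increase in the exponent. For 0-1 knapsack we obtain a comparable bound only when solutions have few items.

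## 1 Introduction

An instance of the *unbounded knapsack* problem has a capacity $W$ and $n$ items, with weights $0<w_i\le W$ and profits $p_i>0$. Each item may be used any number of times, and we seek the largest total profit of weight at most $W$. For integer weights, this is a one-row case of the integer program

$$\min\{c\cdot x \;:\; Ax=b,\ x\in\mathbb Z_{\ge0}^n\},\tag{1}$$

where $A$ has $m$ rows and integer entries of absolute value at most $\Delta$. Throughout, $m$ is a constant, and $\tilde O$ hides factors polylogarithmic in $n$ and the other parameters.

The static complexity of these problems is tied to $(\min,+)$-convolution [8]. Jansen and Kraft [16] gave an $\tilde O(n+(1/\varepsilon)^2)$-time approximation scheme for unbounded knapsack. Chan [4] asked for the same bound for 0-1 knapsack, and it was obtained in [5, 19]. Jansen and Rohwedder [17] solved (1) in $\tilde O(n+\Delta^{2m})$ time. After the breakthrough of Alman and Vassilevska Williams [2], the convolution exponent for polynomially bounded integers fell to 1.834 (due to Liu; see [24]). This exponent transfers to both problems [6, 24]. The lower bounds from the Strong Exponential Time Hypothesis (SETH) only have exponent 1 in $1/\varepsilon$ and in $\Delta^m$ [1, 17].

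In the *fully dynamic* setting, the items or columns change one at a time. Chan's framework [4] offers two ways to build a knapsack table. The incremental method is cheap per item, but cannot take an old item out. The divide-and-conquer method can, by redoing the merges along one path of its tree, but it pays for a full convolution each time. Henzinger et al. [15] obtained $\tilde O((1/\varepsilon)^2)$ update time in this way, improving on Eberle et al. [11]. Their algorithms are for 0-1 knapsack, and they cover the unbounded problem by bundling copies.

We show that for unbounded knapsack and for (1), a deletion costs no more than an insertion, up to polylogarithmic factors. The resulting exponents match the SETH bounds (Theorem 9), whatever the exponent of convolution turns out to be.

| time per update | problem | reference |
|---|---|---|
| $\tilde O((1/\varepsilon)^9)$ | knapsack | Eberle et al. [11] |
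| $\tilde O((1/\varepsilon)^2)$ | knapsack | Henzinger et al. [15] |
| $\tilde O(n+(1/\varepsilon)^{1.834})$ (recomputation) | knapsack | Chen et al. [6], with [24] |
| $\tilde O(1/\varepsilon)$ (amortized) | unbounded knapsack | Section 4 |
| $\tilde O((1/\varepsilon)^{1+\eta})$ | unbounded knapsack | Appendix A |
| $\tilde O(n+\Delta^{2m})$ (recomputation) | program (1) | Jansen and Rohwedder [17] |
| $\tilde O(n+\Delta^{(1.834+\eta)m})$ (recomputation) | program (1) | Chen, Mao and Zhang; see [24] |
| $\tilde O(\Delta^m)$ (amortized) | program (1) | Section 5 |
| $\tilde O(\Delta^{m+\eta})$ | program (1) | Appendix A |

**Table 1** Maintaining a $(1+\varepsilon)$-approximate knapsack solution, or an exact solution of a bounded program (1). Here $\eta>0$ is any constant. The bounds with 1.834 assume polynomially bounded integers.

We also maintain all distances in a weighted Cayley graph of an abelian group of order $N$, in $\tilde O(N)$ amortized time per change of a generator. As a static application, we approximate the configuration LP of bin packing with $r$ item sizes in $\tilde O(r/\varepsilon^3)$ time.

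The algorithm keeps every short solution whose proper parts are all optimal. This is a commutative analogue of the locally shortest paths of Demetrescu and Italiano [9], and we handle insertions with Thorup's levels [23]. A direct application of their method to the graph of the dynamic program would be at least quadratic. Our main new step is Lemma 2. We search for new solutions from the side of smallest degree, as in Chiba and Nishizeki's triangle listing [7], and show that the sum of these smallest degrees is a potential that one deletion can lower only by a near-linear amount. The passage from short solutions to long ones uses known ideas [10, 12, 17].

We do not settle the dynamic 0-1 problem. Appendix B gives almost-linear update time for it when the number of items in a solution is limited to $(1/\varepsilon)^{o(1)}$.

## 2 Preliminaries

We use a real RAM with unit-cost floor and integer logarithm. All data structures start empty. The parameters $W$, $\varepsilon$ and $\Delta$ are fixed in advance.

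It is convenient to work with abstract items. An item $a$ has a *vector* $v(a)$ in an abelian group, a real *cost* $c(a)$, and a distinct identifier. A *bag* is a finite multiset of items. We extend $v$ and $c$ additively, and write $S+T$ for the union of bags. The *facets* of $S$ are the bags $S-a$ for $a\in S$.

Bags are ordered by cost, then by size, then lexicographically by multiplicities. A smaller bag in this order is called *better*. The order is total, and $S$ is better than $S'$ if and only if $S+T$ is better than $S'+T$.

The *key* of $S$ is the pair $(|S|,v(S))$. Let $J$ be a set of items. A bag over $J$ is *$J$-best* if it is better than every other bag over $J$ with the same key. A bag is *optimal* if it is better than every other bag with the same vector, of any size. The following standard exchange properties are all that we need; part (iii) is the support bound of Eisenbrand and Shmonin [12].

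▶ **Fact 1.**

(i) *Every sub-bag of a $J$-best bag is $J$-best, and every sub-bag of an optimal bag is optimal.*

(ii) *A $J$-best bag whose items lie in $J'\subseteq J$ is $J'$-best.*

(iii) *If an optimal bag has $\sigma$ distinct items, then the $2^\sigma$ subsets of these items have different vectors.*

**Proof.** For (i), replacing a sub-bag by a better one with the same key (or vector) would improve the whole bag. Part (ii) is immediate. For (iii), each subset is optimal by (i), and there is at most one optimal bag per vector. ◀

All our results reduce to one problem. We are given an integer $s\ge1$ and a set $Y$ of $N$ group elements that contains the vector of every bag of size at most $s$. The *short-bag problem* is to list, after each insertion or deletion in the item set $I$, all $I$-best bags of size at most $s$. Equivalently, we maintain the first $s$ powers of a function under $(\min,+)$-convolution.

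Among items with the same vector, only the best one can occur in an $I$-best bag. We keep the others aside in search trees. This costs $O(\log n)$ time per update and turns each update into at most two. So we may assume $|I|\le N$.

## 3 Maintaining a Closed Family

A family $\mathcal F$ of bags is *closed* if it contains the empty bag and all facets of its members. A *candidate* is a nonempty bag of size at most $s$ whose facets all lie in $\mathcal F$. In particular, every single item is a candidate. We consider three operations:

- CREATE($a$) introduces a new item.
- ADD($S$) puts a candidate $S\notin\mathcal F$ into $\mathcal F$.
- ERASE($a$) removes the item $a$, together with all members and candidates containing it.

Each operation keeps $\mathcal F$ closed. A single ADD may be expensive, and one ERASE may be followed by very many ADDs. Nevertheless, the total cost depends only on the number of items created.

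▶ **Lemma 2.** *Suppose that $|\mathcal F|\le M$ at all times. We can maintain $\mathcal F$ and all its candidates through any sequence of operations with $k$ CREATEs in $\tilde O(s^3Mk)$ total time.*

**Proof.** For $T\in\mathcal F$, we store the list
$$\mathrm{Ext}(T)=\{b: T+b\in\mathcal F\}.$$
Members and candidates are kept in dictionaries, and each item has a list of the members and candidates that contain it. For a nonempty member $S$, define
$$\mu(S)=\min_{a\in S}|\mathrm{Ext}(S-a)|.$$
Note that $\mu(S)\ge1$, since $a\in \mathrm{Ext}(S-a)$.

To perform ADD($S$), first insert $S$ and update the lists of its facets. If $|S|<s$, the new candidates have the form $S+b$. For every $a\in S$, the bag $S-a+b$ is a facet of such a candidate,, so $b\in\mathrm{Ext}(S-a)$. It therefore suffices to scan the *shortest* of these lists and test each $S+b$ with $O(s)$ lookups. This takes $\tilde O(s^2\mu(S))$ time. The cost of removing a member or candidate is charged to its creation.

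It remains to bound the sum of the values $\mu(S)$, each taken at the time when $S$ is added. Consider the potential
$$\Phi=\sum_{S\in\mathcal F,\ S\ne\emptyset}\mu(S).$$
CREATE leaves $\Phi$ unchanged. ADD($S$) increases it by at least $\mu(S)$, since no list shrinks. ERASE($a$) decreases it in two ways:

- *Members containing $a$ disappear.* Each such member $S$ has $\mu(S)\le|\mathrm{Ext}(S-a)|$, and different members give different facets $S-a$. So they contribute at most $\sum_{T}|\mathrm{Ext}(T)|\le sM$ in total.
- *Other members may lose value.* If $T$ does not contain $a$, then $a$ is the only item that can leave $\mathrm{Ext}(T)$. So $\mu$ drops by at most 1 for each surviving member, and by at most $M$ in total.

Imagine erasing all remaining items at the end. There are then $k$ ERASEs, and $\Phi$ starts and ends at 0. Its total increase is thus at most $(s+1)Mk$. ◀

## 4 A Simple Algorithm with Exponent 1

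If there were only deletions, we could let $\mathcal F$ consist of the $I$-best bags. By Fact 1(ii), such a bag stays best until one of its items is deleted. An insertion, however, can make a bag obsolete, and Lemma 2 has no operation for removing a single bag. We therefore keep some obsolete bags, and clear them out on a schedule.

▶ **Theorem 3.** *The short-bag problem can be solved deterministically in $\tilde O(s^4N)$ amortized time per update.*

**Proof.** Let $L=\lceil\log_2N\rceil$. Each item has a *level* in $\{0,\dots,L\}$, and $J_\ell$ denotes the set of items of level at least $\ell$. Thus $J_0=I$. The level of a nonempty bag is the smallest level of its items. We maintain the following invariant:

> $\mathcal F$ consists of the bags of size at most $s$ that are $J_\ell$-best for some $\ell$.

By Fact 1, this family is closed, and a member of level $\ell$ is $J_\ell$-best. It has at most $M=1+sN(L+1)$ members. We apply Lemma 2, and keep the candidates of each key and level in a search tree, ordered from best to worst.

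An update begins as follows.

- To delete an item, ERASE it.
- For the $t$-th insertion, let $h\le L$ be the largest integer such that $2^h$ divides $t$. ERASE all items of level at most $h$. Then CREATE them again, along with the new item, all at level $h$.

Every surviving member still belongs to the required family. For a deletion, this is Fact 1(ii). For an insertion, a surviving nonempty member has some level $\ell>h$, and $J_\ell$ has not changed.

Next we supply the missing members, in order of size $j=1,\dots,s$. For each $y\in Y$ and each $\ell$, find the best candidate with key $(j,y)$ and level at least $\ell$, and ADD it if it is not a member. By induction on $j$, all $J_\ell$-best bags of size $j-1$ are already members. So the $J_\ell$-best bag with key $(j,y)$, if there is one, is a candidate, and it is the one that we find. This restores the invariant, and $|\mathcal F|$ never exceeds $M$. The searches take $\tilde O(s^2N)$ time per update.

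Finally, we count the CREATEs. An insertion with $h<L$ creates only items from the last $2^h$ insertions, because $t-2^h$ is divisible by $2^{h+1}$, so all older items have level above $h$. An insertion with $h=L$ creates at most $N\le2^L$ items. Among the first $u$ insertions, each value $h$ occurs at most $u/2^h$ times. Hence there are at most $u(L+1)$ CREATEs, and Lemma 2 gives the bound. ◀

For knapsack, we use short bags of bundles. A bag has only polylogarithmically many elements, so rounding errors have little chance to accumulate.

▶ **Corollary 4.** *A $(1+\varepsilon)$-approximate solution to unbounded knapsack can be maintained deterministically in $\tilde O(1/\varepsilon)$ amortized time per insertion or deletion. The solution has $O(\log^2\frac1\varepsilon)$ distinct items and is output after each update.*

**Proof.** Assume that $\varepsilon$ is below a small constant. Let $g_i=\lfloor W/w_i\rfloor p_i$, so that $g_i\ge Wp_i/(2w_i)$. If $B$ is the power of 2 with $B\le\max_ig_i<2B$, then $B\le\mathrm{OPT}<4B$. Set
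$$s=\big(\lceil\log_2(4/\varepsilon^2+1)\rceil+1\big)\,\lceil\log_2(2/\varepsilon)\rceil .$$

A *bundle* consists of $2^j$ copies of one item and has weight at most $W$. For each power of two $B$, we run Theorem 3 on the bundles of profit at least $\varepsilon B$ that come from items with $g_i<2B$. A bundle of profit $p$ and weight $w$ gets vector $\lfloor ps/(\varepsilon B)\rfloor$ and cost $w$. Since $p<2B$, we have $N=O(s^2/\varepsilon)$.

Item $i$ contributes only when $g_i/2<B\le g_i/\varepsilon$, and then it contributes at most $\lceil\log_2(2/\varepsilon)\rceil$ bundles. So one update causes $O(\log^2\frac1\varepsilon)$ short-bag updates. Each structure is created when it is first needed. After an update, we take the structure for the current value of $B$, and output the listed bag of largest vector among those of cost at most $W$.

To bound the error, start from an optimal solution and modify it in four steps, none of which increases the weight. Call an item *small* if its profit is below $\varepsilon B$, and *large* otherwise.

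1. Replace the small items by as many copies of the small item of best profit-to-weight ratio as fit in their total weight. This loses less than $\varepsilon B$.
2. Give each large item the vector $\lfloor p_i/(\varepsilon^2B)\rfloor$ and the cost $w_i$, and replace the large part by the optimal bag with the same vector. The original part has fewer than $4/\varepsilon$ copies, so this loses less than $4\varepsilon B$. By Fact 1(iii), at most $\log_2(4/\varepsilon^2+1)$ distinct large items remain.
3. Write the multiplicities in binary, and discard the bundles of profit below $\varepsilon B$. These all come from the one small item, so we lose less than $2\varepsilon B$. At most $s$ bundles remain.
4. Replace this bag of bundles by the listed bag with the same key. Rounding loses less than $s\cdot\varepsilon B/s$.

The bag we output has at least the same vector, so its profit is at least $\mathrm{OPT}-8\varepsilon B\ge(1-8\varepsilon)\mathrm{OPT}$. We finish by scaling $\varepsilon$ by a constant. ◀

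## 5 Exact Algorithms and Other Consequences

An optimal solution of (1) can be a very long bag, but its set of distinct items is a short one. We recover the multiplicities by combining the halving method of [17] with the observation of Deng, Mao and Zhong [10] that a solution need only be extended by items it already uses.

Columns are now items. We call the program *bounded* if no bag has vector 0 and negative cost. This is automatic for knapsack, and whenever the costs are nonnegative.

▶ **Lemma 5.** *There is an $s=O(\log(2\Delta))$ with the following property. Given the $I$-best bags of size at most $s$ for a bounded program (1), and any $b\in\mathbb Z^m$, we can find an optimal solution or report infeasibility in $\tilde O(\Delta^m\log D)$ time, where $D=\max\{2,\Delta,\|b\|_\infty\}$.*

**Proof.** Removing a nonempty sub-bag of vector 0 always gives a better bag. Consider a bag $X$ of vector $b$ with no such sub-bag. By the Steinitz lemma [14], its vectors together with $-b$ can be ordered so that all prefix sums have $\infty$-norm at most $mD$. The prefix sums of lengths $0,\dots,|X|$ are distinct. Otherwise the sequence would split into two nonempty parts of sum 0, one of which avoids $-b$. Hence $|X|<(2mD+1)^m$.

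It follows that if $b$ is feasible, an optimal bag $X$ exists, and its multiplicities are at most $2^H$ for $H=\lceil m\log_2(2mD+1)\rceil$. Let $\mathrm{supp}(X)$ be its set of distinct items. By Fact 1(iii), the size $\sigma$ of this set satisfies $2^\sigma\le(2\sigma\Delta+1)^m$. We take $s$ to be the largest $\sigma$ satisfying this inequality.

For $i=H,\dots,0$, we build a table indexed by the integer points within $\infty$-distance $s\Delta$ of $b/2^i$. To *offer* a bag to a table means to store it at its vector, provided that the vector is in range and no better bag is stored there.

- To table $H$, offer all the given bags.
- To table $i<H$, first offer $2Z-\mathrm{supp}(Z)$ for each bag $Z$ in table $i+1$. Then do $s$ rounds. In each round, offer $Z+a$ for every bag $Z$ in the table at the start of the round and every $a\in\mathrm{supp}(Z)$.

We return entry $b$ of table 0. All stored bags have at most $s$ distinct items, so the time is $O(Hs^3(2s\Delta+1)^m)$.

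Let $X_i=\lceil X/2^i\rceil$, with multiplicities rounded up. We claim that table $i$ contains $X_i$. Every sub-bag of $X$ is optimal, so once offered in range, it is stored for good. Any bag obtained from $X_i$ by lowering some multiplicities by 1 is in range for table $i$, since each of its at most $s$ multiplicities is within 1 of that in $X/2^i$.

The claim holds for $X_H=\mathrm{supp}(X)$, which is one of the given bags. For $i<H$, the bag $2X_{i+1}-\mathrm{supp}(X)$ has the same distinct items as $X_i$, and lacks at most one copy of each. The $s$ rounds add the missing copies. This proves the claim, and $X_0=X$. ◀

▶ **Corollary 6.** *For constant $m$, program (1) can be maintained deterministically under insertions and deletions of columns in $\tilde O(\Delta^m)$ amortized time. Whenever it is bounded, it can be solved for any query vector $b$ in $\tilde O(\Delta^m\log(2+\|b\|_\infty))$ time.*

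**Proof.** Apply Theorem 3 with $Y=\{-s\Delta,\dots,s\Delta\}^m$, and then Lemma 5. ◀

A change of cost is a deletion followed by an insertion. For unbounded knapsack with integer weights at most $w_{\max}$, we negate the profits and add a slack item of weight 1 and profit 0. This gives $\tilde O(w_{\max})$ amortized update time, with exact queries for any capacity.

▶ **Corollary 7.** *In a directed Cayley graph of an abelian group of order $N$, with nonnegative generator weights and unit-cost group operations, all distances can be maintained deterministically in $\tilde O(N)$ amortized time per insertion or deletion of a generator.*

**Proof.** The distance from $y$ to $z$ is the cost of the optimal bag with vector $z-y$. An optimal bag has fewer than $N$ elements, since its prefix sums are distinct, and at most $\log_2N$ distinct items. Apply Theorem 3 and the procedure of Lemma 5 with $s=H=\lceil\log_2N\rceil$, indexing every table by the whole group. Table 0 then holds all optimal bags. ◀

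Our next application is static. Given $r$ item sizes in $(0,1]$ with demands $n_i\ge1$, a *configuration* is a bag of these sizes that fits in a unit bin. The *configuration LP* asks for the least fractional number of configurations that covers the demands. The multiplicative-weights method [13] solves it with a long sequence of unbounded knapsack instances, and consecutive instances differ in very few profits.

▶ **Corollary 8.** *A $(1+\varepsilon)$-approximate solution to the configuration LP can be found deterministically in $\tilde O(r/\varepsilon^3)$ time.*

**Proof.** Let $U=\lceil\varepsilon^{-2}\ln(2r)\rceil$. Each size starts with $y_i=1$ and coverage 0. It is *active*, with profit $y_i/n_i$, until its coverage reaches $U$.

While some size is active, get a configuration of active sizes from Corollary 4. Say it has $a_i$ copies of size $i$. Add $\gamma=\min_{a_i>0} n_i/a_i$ units of it to the solution. Raise each coverage by $\delta_i=\gamma a_i/n_i\le1$, and multiply $y_i$ by $1-\varepsilon\delta_i$. Some coverage rises by 1, so there are at most $rU$ rounds. Each round causes $O(\log^2\frac1\varepsilon)$ updates.

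Let $\Psi$ be the sum of the active $y_i$, and let $\mathrm{LP}$ be the optimum. Averaging over an optimal solution shows that some configuration has profit at least $\Psi/\mathrm{LP}$. So a round multiplies $\Psi$ by at most $\exp(-\varepsilon(1-\varepsilon)\gamma/\mathrm{LP})$. Initially $\Psi=r$, and just before the last size is retired, $\Psi\ge(1-\varepsilon)^{U+1}$. Hence $\sum\gamma\le(1+O(\varepsilon))\,U\cdot\mathrm{LP}$. Dividing the solution by $U$ covers all demands. ◀

Lastly, the exponents in Corollaries 4 and 6 cannot be lowered under SETH. This follows from the known static lower bounds [1, 17]; we include the reduction for completeness.

▶ **Theorem 9.** *Assume SETH, and fix $m\ge1$ and $0<\delta<1$. No data structure for bounded programs (1) has initialization, amortized update and query time $n^{O(1)}\Delta^{m-\delta}$, even for $\|b\|_\infty=O(\Delta)$. No data structure for $(1+\varepsilon)$-approximate unbounded knapsack has such times $n^{O(1)}(1/\varepsilon)^{1-\delta}$.*

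**Proof.** By [1], for every $\delta'>0$ there is a $\gamma>0$ such that subset sum with $q$ numbers and target $T$ has no $O(T^{1-\delta'}2^{\gamma q})$-time algorithm. Split the numbers into $k$ equal groups, for a large constant $k$, and list the subset sums of each group that are at most $T$. We must pick one entry from each list.

Let $R=\lceil(T+1)^{1/m}\rceil$, $g_i=(k+1)^k+(k+1)^{i-1}$ and $G=\sum_ig_i$. Turn each entry of list $i$ into the column of its $m$ digits in base $R$, with $kRg_i$ added to the first coordinate. All costs are 0. Insert these columns, and query $(b_1+kRG,b_2,\dots,b_m)$ for the $O(1)$ vectors with $0\le b_j<kR$ and $\sum_jb_jR^{j-1}=T$.

Since $G<(k+1)^{k+1}$, a feasible solution uses at most $k$ columns. Their first digits sum to less than $kR$, so their values $g_i$ sum to $G$. Reading this sum in base $k+1$ shows that each list is used exactly once. Thus some query is feasible if and only if the subset sum instance is. All numbers are at most $\Delta=O(T^{1/m})$, so the total time is $2^{O(q/k)}T^{1-\delta/m}$, a contradiction for large $k$.

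For knapsack, take $m=1$, profits equal to weights, the single query value as $W$, and $\varepsilon=1/(2W)$. ◀

## 6 Closing Remarks

In Theorem 3, every candidate is a member plus an item, so the space is $\tilde O(s^2nN)$. It would be nice to make this near-linear in $n+N$. It would also be nice to get worst-case bounds with polylogarithmic overhead, in place of the factor $N^\eta$ in Appendix A.

The question we most want answered is whether 0-1 knapsack admits $\tilde O(1/\varepsilon)$ update time. Our proof meets two obstacles. Fact 1(i) fails, because the better sub-bag may need an item that the rest of the solution already uses. And a solution may contain many distinct items, so rounding each of them separately loses too much.

## References

1. A. Abboud, K. Bringmann, D. Hermelin, and D. Shabtay. SETH-based lower bounds for subset sum and bicriteria path. In *SODA*, 2019.
2. J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.
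3. N. Alon, R. Yuster, and U. Zwick. Color-coding. *J. ACM*, 1995.
4. T. M. Chan. Approximation schemes for 0-1 knapsack. In *SOSA*, 2018.
5. L. Chen, J. Lian, Y. Mao, and G. Zhang. A nearly quadratic-time FPTAS for knapsack. In *STOC*, 2024.
6. L. Chen, J. Lian, Y. Mao, and G. Zhang. From convolution to knapsack approximation. arXiv:2611.22809, 2026.
7. N. Chiba and T. Nishizeki. Arboricity and subgraph listing algorithms. *SIAM J. Comput.*, 1985.
8. M. Cygan, M. Mucha, K. Węgrzycki, and M. Włodarczyk. On problems equivalent to (min,+)-convolution. *ACM Trans. Algorithms*, 2019.
9. C. Demetrescu and G. F. Italiano. A new approach to dynamic all pairs shortest paths. *J. ACM*, 2004.
10. M. Deng, X. Mao, and Z. Zhong. On problems related to unbounded SubsetSum: A unified combinatorial approach. In *SODA*, 2023.
11. F. Eberle, N. Megow, L. Nölke, B. Simon, and A. Wiese. Fully dynamic algorithms for knapsack problems with polylogarithmic update time. In *FSTTCS*, 2021.
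12. F. Eisenbrand and G. Shmonin. Carathéodory bounds for integer cones. *Oper. Res. Lett.*, 2006.
13. N. Garg and J. Könemann. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. *SIAM J. Comput.*, 2007.
14. V. S. Grinberg and S. V. Sevast'yanov. Value of the Steinitz constant. *Funct. Anal. Appl.*, 1980.
15. M. Henzinger, S. Neumann, H. Räcke, and S. Schmid. Dynamic maintenance of monotone dynamic programs and applications. In *STACS*, 2023.
16. K. Jansen and S. E. J. Kraft. A faster FPTAS for the unbounded knapsack problem. *European J. Combin.*, 2018.
17. K. Jansen and L. Rohwedder. On integer programming, discrepancy, and convolution. *Math. Oper. Res.*, 2023.
18. L. H. Loomis and H. Whitney. An inequality related to the isoperimetric inequality. *Bull. Amer. Math. Soc.*, 1949.
19. X. Mao. (1−ε)-approximation of knapsack in nearly quadratic time. In *STOC*, 2024.
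20. D. Nanongkai, T. Saranurak, and C. Wulff-Nilsen. Dynamic minimum spanning forest with subpolynomial worst-case update time. In *FOCS*, 2017.
21. H. Q. Ngo, E. Porat, C. Ré, and A. Rudra. Worst-case optimal join algorithms. *J. ACM*, 2018.
22. M. Probst Gutenberg and C. Wulff-Nilsen. Fully-dynamic all-pairs shortest paths: Improved worst-case time and space bounds. In *SODA*, 2020.
23. M. Thorup. Fully-dynamic all-pairs shortest paths: Faster and allowing negative cycles. In *SWAT*, 2004.
24. H. Zhou. Bounded knapsack in truly subquadratic time. arXiv:2611.15792, 2026.

## A A Worst-Case Algorithm with Exponent $1+\eta$

We now remove the amortization by combining two methods. The first handles bags of constant size. The second recomputes the larger bags from scratch, and its exponent tends to 1 as the bags grow.

### A.1 Bags of Constant Size

We set aside any item that occurs in too many table entries, as is done with congested vertices in dynamic shortest paths [22]. The resulting batch updates are spread over time as in [20].

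▶ **Lemma 10.** *For constants $d$ and $r$, the short-bag problem with $s=d$ can be solved deterministically in $\tilde O(N^{1+2/r})$ worst-case time per update.*

**Proof.** A *snapshot* consists of item sets $A_1,\dots,A_t$, arranged in consecutive groups of $d$, an *exceptional* set $E$, and tables $U_0,\dots,U_t$ indexed by the keys of size at most $d$. Table $U_0$ holds only the empty bag. We require two properties:

(a) Every current item lies in $E$ or in all $d$ sets of some group.

(b) Each entry of $U_i$ is blank or holds a bag of current items with the right key. If a bag with that key can be formed by taking at most one item from each of $A_1,\dots,A_i$, then the entry holds a bag at least as good.

If $E=\emptyset$, the last table holds exactly the $I$-best bags.

An entry that needs recomputing is *dirty*. When $U_{i-1}$ has no dirty entries, we can *repair* an entry of $U_i$ in $\tilde O(|A_i|+1)$ time, by trying each way to extend an entry of $U_{i-1}$ by at most one item of $A_i$.

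*Phases.* Each table $U_i$ has a threshold $\tau_i$. A *phase* repeatedly repairs a dirty entry in the lowest table that has one. As soon as an item $a$ has appeared in $\tau_i$ repaired entries of $U_i$ during the phase, we *ban $a$ at $i$*: we remove $a$ from $A_1,\dots,A_i$, put it in $E$, and mark as dirty the entries containing $a$ in the tables below $i$.

Bans preserve (a), and clean entries continue to satisfy (b), because the sets $A_j$ only shrink. Once $a$ is banned at $i$, it never appears in a new entry of $U_i$, since the lower tables are cleared of $a$ before the next repair in $U_i$. Each snapshot will go through only $O(1)$ phases. So an item is always in $O(\tau_i)$ entries of $U_i$.

Suppose that a phase starts with $O(D\tau_i)$ dirty entries in each $U_i$. Let $\beta_i$ be the number of bans at $i$. The number of repairs in $U_i$ is $O\big(\tau_i(D+\sum_{j>i}\beta_j)\big)$. Each repair involves at most $d$ items, so $\beta_i=O(D+\sum_{j>i}\beta_j)$. As $t$ will be constant, there are $O(D)$ bans in all, and $O(D\tau_i)$ repairs in each $U_i$.

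*Ranks.* Let $\lambda=\lceil N^{1/r}\rceil$ and $D_\ell=\lambda^{r-\ell}$. A snapshot of *rank* $\ell$ has $\ell$ groups and $|E|=O(D_\ell)$. Group $g$ has sets of size $O(D_{g-1})$ and thresholds $\lceil N/D_g\rceil$. Thus $\tau_i(|A_i|+1)=O(\lambda N)$, and the phase above takes $\tilde O(D\lambda N)$ time, even if every ban scans all the tables. A snapshot of rank 0 is simply $E=I$.

Given a snapshot of rank $\ell-1$ and the $O(D_{\ell-1})$ updates made since, we obtain one of rank $\ell$ in two steps.

1. Remove the deleted items from all sets, and mark the entries containing them as dirty. Put the newly present items in $E$. Run a phase, which has $D=D_{\ell-1}$. Afterwards $|E|=O(D_{\ell-1})$.
2. Append a group of $d$ copies of $E$, with all its table entries dirty, and empty $E$. Run a phase, which has $D=D_\ell$. Afterwards $|E|=O(D_\ell)$.

This takes $\tilde O(D_{\ell-1}\lambda N)$ time.

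*Schedule.* Initially all snapshots describe the empty item set. For each $\ell=1,\dots,r$, once every $D_\ell$ updates, copy the latest finished snapshot of rank $\ell-1$ (for $\ell=1$, the current item set) and start building a snapshot of rank $\ell$ from it. Spread the work over the next $D_\ell$ updates. This costs $\tilde O(\lambda^2N)$ per update. The latest finished snapshot of rank $\ell$ is always at most $2D_\ell$ updates old, as required.

After each update, copy the latest snapshot of rank $r$ and apply step 1 to its $O(1)$ pending updates. Now $|E|=O(1)$. Apply step 2 without any bans, in $\tilde O(N)$ time. This leaves $E=\emptyset$, and we output the last table. ◀

### A.2 Larger Bags

The next lemma is a special case of the worst-case optimal join bound [21]. The scan from Lemma 2 gives a short proof.

▶ **Lemma 11.** *Given a family $\mathcal G$ of at most $M$ bags of size $j\ge2$, we can list the bags of size $j+1$ whose facets all lie in $\mathcal G$ in $\tilde O(j^4M^{1+1/j})$ time.*

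**Proof.** Define $\mathrm{Ext}$ and $\mu$ with respect to $\mathcal G$, and scan the shortest list for each $S\in\mathcal G$. This takes $\tilde O(j^2\sum_S\mu(S))$ time.

At most $jM/g$ bags $T$ have $|\mathrm{Ext}(T)|\ge g$. Write the bags $S$ with $\mu(S)\ge g$ as sorted $j$-tuples. Deleting any coordinate gives one of these bags $T$. The Loomis–Whitney inequality [18] says that a set of $j$-tuples, each of whose $j$ projections omitting one coordinate has size at most $P$, has size at most $P^{j/(j-1)}$. Hence
$$\sum_S\mu(S)\le\sum_{g\ge1}\min\big\{M,\ (jM/g)^{j/(j-1)}\big\}=O(j^2M^{1+1/j}),$$
by splitting the sum at $g=\lceil jM^{1/j}\rceil$. ◀

### A.3 Combining the Two Methods

▶ **Theorem 12.** *For every constant $\eta>0$, the short-bag problem can be solved deterministically in $\tilde O(s^5N^{1+\eta})$ worst-case time per update.*

**Proof.** Take constants $d,r\ge\max\{2,2/\eta\}$. Lemma 10 maintains the $I$-best bags of size at most $\min\{d,s\}$. After each update, for $j=d,\dots,s-1$, apply Lemma 11 to the $I$-best bags of size $j$, and keep the best listed bag for each key. By Fact 1(i), these are the $I$-best bags of size $j+1$. ◀

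The reductions in Sections 4 and 5 use no amortization of their own, so we obtain:

▶ **Corollary 13.** *For every constant $\eta>0$, Corollaries 4, 6 and 7 hold with worst-case update times $\tilde O((1/\varepsilon)^{1+\eta})$, $\tilde O(\Delta^{m+\eta})$ and $\tilde O(N^{1+\eta})$, respectively.*

## B A Variant for 0-1 Knapsack with Few Items

▶ **Corollary 14.** *Fix $0<\eta\le1$, and consider 0-1 knapsack where a solution may contain at most $k$ items. There is a randomized algorithm with $\tilde O(k^{O(1/\eta)}(1/\varepsilon)^{1+\eta})$ worst-case update time whose output after each update is a $(1+\varepsilon)$-approximation with high probability, against an oblivious adversary.*

**Proof.** Let $B$ be the power of 2 with $B\le\max_ip_i<2B$. Give item $i$ the vector $\lfloor p_ik/(\varepsilon B)\rfloor$ and the cost $w_i$, and ignore items of vector 0. This loses at most $\varepsilon B$. As in Corollary 4, we keep one structure for each $B$, and an item enters $O(\log(k/\varepsilon))$ of them. There are $M=O(k^3/\varepsilon)$ keys of size at most $k$.

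Following [3], color the items at random with $K=4k^2$ colors. A fixed solution has distinct colors with probability at least $3/4$, so logarithmically many independent colorings suffice. For a set $Q$ of colors, its *table* holds, for each key, the best set of items whose colors are distinct and lie in $Q$. The exchange argument of Fact 1(i) shows that the restriction of a table entry to the colors in $Q'\subseteq Q$ is an entry of the table of $Q'$.

Let $d=\lceil2/\eta\rceil$, and build a binary tree over the colors. After each update we compute the table of every union of at most $d$ disjoint nodes, in increasing order of the number of colors. There are $O(K^d)$ such tables, including that of the root, which gives the answer.

The tables of at most $d$ colors are maintained by Lemma 10, with $r=d$. We append to each vector $d$ coordinates that count the colors, and use only the entries in which each count is 0 or 1.

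Any larger union can be written, by splitting nodes, as a union of exactly $d+1$ disjoint nodes. Omitting any one of them gives a table that is already computed. Regard a node together with a set of its items as a single item. The $d+1$ known tables then form a family of $O(M)$ bags of size $d$, and every entry of the new table is a bag of size $d+1$ with all its facets in this family. Lemma 11 lists all such bags in $\tilde O(k^{O(1)}M^{1+1/d})$ time. Since $d\ge2$, each listed bag uses every node once. We keep the best one for each key. ◀
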